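# Pareto Fronts under Worst-Case Couplings in Learning-Augmented One-Max-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-max search, a trader accepts one price from a sequence in $[1,\theta]$, helped by a prediction of the maximum. Benomar, Croissant, Perchet and Angelopoulos gave a smooth deterministic rule with consistency $c$ and robustness $1/(c\theta)$. Its guarantees hold in expectation under every coupling of the maximum price and the prediction. We determine how far such guarantees can be improved, as $\theta\to\infty$, by threshold rules tuned to a known law that is shared by the maximum price and the prediction.

For deterministic rules with their multiplicative smoothness and fixed $c<1$, the best robustness is $\theta^{-\gamma_c+o(1)}$, where $\gamma_c$ is given by a variational formula. A polynomial improvement on $1/(c\theta)$ is possible if and only if $c<(\sqrt5-1)/2$. With additive smoothness, robustness of order $1/\ln\theta$ becomes possible. In that regime we find the limiting three-way Pareto front, both for deterministic and for randomised rules.

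## 1 Introduction

A learning-augmented algorithm is judged on three counts: its performance under a correct prediction (*consistency*), its performance under any prediction (*robustness*), and the rate at which the first decays into the second (*smoothness*) [8]. These objectives compete, and the basic task is to find which combinations are possible.

For one-max search with prices in $[1,\theta]$, deterministic algorithms face the front $cr\theta=1$ between consistency $c$ and robustness $r$ [9]. Benomar et al. [1] reach this front with a smooth rule. They then let the maximum price $P$ and the prediction $Y$ be random, and bound the expected payoff in terms of the coupling of $(P,Y)$. Minimising over couplings with given marginals turns this bound into an optimal transport problem.

Their rule, however, makes no use of the marginals, and their lower bounds concern deterministic inputs. A trader may well know how prices are distributed without knowing whether the forecast tracks them. For instance, in a stationary market, the maximum of the previous window has the same law as $P$, but its dependence on $P$ may be anything. This leads to our question: *if the marginals are known and only the coupling is adversarial, how much better can the guarantees of [1] be made?*

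### 1.1 Main contributions

Throughout, $P$ and $Y$ have a common law $F$ that is known to the threshold rule. Guarantees must hold for every coupling, and we take the worst case over $F$. Asymptotic statements are for $\theta\to\infty$.

**Multiplicative error.** For deterministic rules with fixed consistency $c\in(0,1)$ and the smoothness of [1], the optimal robustness is $\theta^{-\gamma_c+o(1)}$ (Theorems 3.2 and 3.3). The exponent has a transition at the inverse golden ratio
$$c_0=(\sqrt5-1)/2 .$$
For $c>c_0$, the robustness of [1] can be improved by at most a factor $O(\ln\theta)$, whatever the smoothness exponent. For $c<c_0$, it can be improved by a power of $\theta$, and $\gamma_c\sim c$ as $c\to0$.

**Additive error.** Fix $\rho\in(0,1)$ and an additive smoothness constant $\beta$. At robustness $\rho/\ln\theta$, the optimal deterministic consistency tends to
$$\frac{2\beta}{1+2\beta}\,(1-\rho)$$
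(Theorem 3.4). Thus the choice of error measure decides whether robustness is polynomial or logarithmic in $\theta$. In contrast with [1], every finite $\beta$ costs consistency.

**Randomisation.** We also find the limiting additive front for randomised rules (Theorem 4.1). Without a smoothness requirement, consistency $1/2$ remains possible as $\rho\to1$, the largest possible value. On the optimal distribution-free front [9], consistency tends to zero there.

### 1.2 Related work

**One-max search.** El-Yaniv et al. [5] settled the prediction-free problem. Sun et al. [9] found the Pareto fronts with predictions, for deterministic search and for one-way trading, which corresponds to randomised search. At robustness $\rho/\ln\theta$, the one-way trading front has limiting consistency $1-\rho$. Angelopoulos et al. [3] proved that this front is brittle. Benomar and Perchet [2] obtained smoothness by randomly discounting a threshold, and Sundar et al. [10] use random discounts for auctions with price predictions. None of these results assumes a known law.

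**Unreliable signals.** Lobel et al. [7] and Tang et al. [11] study selling mechanisms with a known prior, where a signal is either the true value or an independent draw. The latter obtain an exact consistency–robustness frontier. These models contain two particular couplings, whereas ours contains all of them.

**Techniques.** Known marginals with adversarial dependence, and duality as a way to handle them, appear in Carroll [4]. Equal-revenue laws and log-uniform thresholds are standard [5, 12], as are couplings that rearrange quantiles [13]. We use all of these ideas.

## 2 Preliminaries

Let $\theta\ge2$ and $L=\ln\theta$. On the worst sequence with maximum $p$, a threshold $t\in[1,\theta]$ earns
$$a(p,t)=\begin{cases}t&\text{if }t\le p,\\ 1&\text{otherwise.}\end{cases}$$
A *deterministic rule* is a Borel map $\Phi:[1,\theta]\to[1,\theta]$ from predictions to thresholds. Its payoff is $A(p,y)=a(p,\Phi(y))$. A *randomised rule* draws the threshold from a law depending on $y$, and $A(p,y)$ is then its expected payoff. As in [1], we work with these worst-case payoffs.

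For a law $F$ on $[1,\theta]$, let $M$ be its mean and let $\Pi(F)$ be the set of laws of $(P,Y)$ with both marginals equal to $F$. Any known atomless law $G$ of the prediction is brought to this setting by recalibrating $Y$ to $F^{-1}(G(Y))$.

Write $\mathcal E(p,y)=\min\{p/y,y/p\}$. We study the two guarantees
$$\forall\pi\in\Pi(F):\quad \mathbb E_\pi[A]\ge\max\{rM,\ c\,\mathbb E_\pi[P\,\mathcal E(P,Y)^s]\},\tag{M}$$
$$\forall\pi\in\Pi(F):\quad \mathbb E_\pi[A]\ge\max\{rM,\ cM-\beta\,\mathbb E_\pi|P-Y|\}.\tag{A}$$
Here $s,\beta\in(0,\infty]$, with $\mathcal E^\infty=\mathbf 1_{\{p=y\}}$ and $\infty\cdot0=0$. For $\beta=\infty$, (A) asks only for consistency and robustness.

Lemma 4.1 of [1] gives (M), for $c\in[\theta^{-1/2},1)$, with
$$r=\frac1{c\theta},\qquad s=s_\theta:=\max\Big\{1,\ \frac{\ln\theta}{\ln(1/c)}-2\Big\}.$$
Their additive bound gives (A) with the same $r$ and a finite $\beta$.

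Parameters are *attainable* if for every $F$ some rule, which may depend on $F$, satisfies the guarantee. We define:

- $r^*(c,s,\theta)$, the supremum of the $r$ attainable in (M) by deterministic rules;
- $c_{\rm det}(r,\beta,\theta)$ and $c_{\rm rand}(r,\beta,\theta)$, the suprema of the $c$ attainable in (A) by deterministic and by randomised rules.

An empty supremum is $0$.

A deterministic rule must depend on $F$ to gain more than a factor of two over [1].

**Proposition 2.1.** *Let $c>\theta^{-1/2}$. If one deterministic rule satisfies (M) for all $F$, or (A) for all $F$, then $r\le(1+c)/(1+c\theta)$.*

*Proof.* Point masses force $cy\le\Phi(y)\le y$ for $y>1/c$. Take $1/c<y<c\theta$, let $F$ be uniform on $\{y,\theta\}$, and couple each value with the other one. Then $r\le(1+y)/(y+\theta)$. Let $y\downarrow1/c$. ∎

## 3 Deterministic Rules with Known Marginals

### 3.1 Multiplicative error $\mathcal E$

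We first explain informally where the golden ratio comes from. Let $F$ be log-uniform, with density $\varepsilon/y$.

Suppose that a rule ignores predictions below $x$ and posts a very high price for them. If these predictions turn out to be exact, (M) requires a payoff of about $c\varepsilon x$ that they do not deliver. To compensate, the rule can use a single threshold on a band of high predictions, of ratio $1/c$. This leaves a mass $\varepsilon\ln(1/c)$ of high prices that the adversary cannot waste. The cheapest predictions to pair them with lie in $[x,x/c]$, and they pay $\varepsilon x(1/c-1)$. The compensation suffices when $1/c-1>c$, that is, when $c<c_0$.

We now define the exponent. Let $\mathcal G$ be the set of nondecreasing functions $g:(0,\infty)\to[0,1]$ that vanish on $(0,1)$. For $g\in\mathcal G$ and $\gamma\in(0,1]$, put
$$W_g(y)=\sup_{0<t\le y}\min\{t-cy,\ g(y)-g(t^-)\},$$
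$$\Gamma(\gamma)=\sup_{g\in\mathcal G}\int_0^\infty W_g(y)\,y^{\gamma-2}dy,\qquad \Lambda(\gamma)=\int_0^1\min\{cy,1-y\}\,y^{\gamma-2}dy,$$
$$\gamma_c=\sup\{\gamma\in(0,1]:\Gamma(\gamma)<\Lambda(\gamma)\}.$$

**Lemma 3.1.** *Let $c\in(0,1)$. Then $\gamma_c=1$ if and only if $c\ge c_0$. Moreover,*
$$c\le\gamma_c\le \frac{c}{1-c+c\ln c}.$$

The next theorem improves the robustness of [1] without weakening its consistency or its smoothness.

**Theorem 3.2.** *Fix $c\in(0,1)$, and let $s\ge s_\theta$. Then $r^*(c,s,\theta)\ge1/\theta$. If $c<c_0$, then $r^*(c,s,\theta)=\Omega(\theta^{-\gamma})$ for every fixed $\gamma\in(\gamma_c,1)$.*

The matching lower bound holds even for $s=\infty$, the weakest form of (M).

**Theorem 3.3.** *Fix $c\in(0,1)$. Uniformly in $s\in(0,\infty]$, we have $r^*(c,s,\theta)=O(\theta^{-\gamma})$ for every fixed $\gamma\in(0,\gamma_c)$. If $c>c_0$, then*
$$r^*(c,s,\theta)=O\Big(\frac{\ln\theta}{\theta}\Big),$$
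*and this bound already holds for the log-uniform law.*

Together, the two theorems give $r^*(c,s_\theta,\theta)=\theta^{-\gamma_c+o(1)}$.

### 3.2 Extension to the additive error

Under (M), exact predictions must be rewarded even when other predictions are badly wrong. Under (A), large errors on one event lower the target on the others. This allows far better robustness.

**Theorem 3.4.** *Fix $\rho\in(0,1)$ and $\beta\in(0,\infty]$. Then*
$$\lim_{\theta\to\infty}c_{\rm det}\Big(\frac\rho{\ln\theta},\beta,\theta\Big)=\frac{2\beta}{1+2\beta}\,(1-\rho),$$
*where the fraction is $1$ for $\beta=\infty$.*

The optimal rule posts one fixed price for all low predictions and a fixed fraction of the prediction otherwise. As an example, take $c=1/2$ and $\beta=1$. Robustness $1/(5\ln\theta)$ is attainable in (A) for large $\theta$. In (M), robustness is at most $\theta^{-1/2+o(1)}$ for every $s$.

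## 4 Randomised Rules

For $m\in[0,1]$, let
$$\kappa(m)=2\beta\big(1-e^{-m/(2\beta)}\big),$$
with $\kappa(m)=m$ for $\beta=\infty$. For $v>\kappa(1)$, let
$$\lambda(v)=\Big(\int_0^1\frac{dm}{v-\kappa(m)}\Big)^{-1}.$$

**Theorem 4.1.** *Fix $\rho\in(0,1)$ and $\beta\in(0,\infty]$. Then*
$$\lim_{\theta\to\infty}c_{\rm rand}\Big(\frac\rho{\ln\theta},\beta,\theta\Big)=f(\rho):=\inf_{v>\kappa(1)}\{v-\rho\lambda(v)\}.$$
*For fixed $\rho>1$ and large $\theta$, robustness $\rho/\ln\theta$ is not attainable.*

Let $\bar\kappa=\int_0^1\kappa$. Since $\lambda(v)$ is a harmonic mean, $\lambda(v)\le v-\bar\kappa$, and the difference vanishes as $v\to\infty$. Hence $f(\rho)\ge(1-\rho)\kappa(1)+\rho\bar\kappa$, and $f(\rho)\to\bar\kappa$ as $\rho\to1$. For $\beta=\infty$ this reads
$$f(\rho)=\inf_{v>1}\Big\{v-\frac{\rho}{\ln(v/(v-1))}\Big\}\ \ge\ 1-\frac\rho2 .$$
Knowing the marginals, or randomising, each gives limiting consistency $1-\rho$. Doing both at least halves the loss.

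## 5 Conclusion

For deterministic rules and fixed $c\ge c_0$, the stochastic guarantee of [1] has the optimal robustness exponent, even against rules that know the marginals. For $c<c_0$, or with additive error, such rules do much better. These gains hold in expectation and rely on $F$ being correct. We have not found a closed form for $\gamma_c$ when $c<c_0$. The multiplicative front for randomised rules also remains open.

## References

1. Z. Benomar, L. Croissant, V. Perchet, S. Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. arXiv:2502.05720, 2025.
2. Z. Benomar, V. Perchet. On tradeoffs in learning-augmented algorithms. AISTATS, 2025.
3. S. Angelopoulos, C. Dürr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.
4. G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.
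5. R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
6. H. Kellerer. Duality theorems for marginal problems. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1984.
7. I. Lobel, H. Moreira, O. Mouchtaki. Randomly wrong signals: Bayesian auction design with ML predictions. arXiv:2502.08792, 2025.
8. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *J. ACM*, 2021.
9. B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, D. Tsang. Pareto-optimal learning-augmented algorithms for online conversion problems. NeurIPS, 2021.
10. M. Sundar, A. Sun, S. Prasad, D. Sharma. Auctions with price predictions. arXiv:2609.38554, 2026.
11. Z. G. Tang, Y. Tao, S. Wang. Optimal pricing with unreliable signals. arXiv:2604.02758, 2026.
12. D. Bergemann, K. Schlag. Pricing without priors. *J. European Economic Association*, 2008.
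13. L. Rüschendorf. Random variables with maximum sums. *Advances in Applied Probability*, 1982.

# Appendices

## A Notation and Duality

Appendix B treats the multiplicative error and Appendix C the additive error.

For $t>0$, let $a_0(p,t)=t\mathbf 1_{\{t\le p\}}$. A threshold outside $[1,\theta]$ is always clipped to that interval. After clipping, it earns at least $a_0(p,t)$ for every $p\in[1,\theta]$.

We use the following form of Kantorovich duality [6]. Let $\nu$ be a finite measure on a compact interval $I$, and let $k$ be a bounded Borel function on $I^2$. Then
$$\inf_\pi\int k\,d\pi=\sup_{\phi,\psi}\int(\phi+\psi)\,d\nu .$$
The infimum is over couplings of $\nu$ with itself. The supremum is over bounded Borel functions with $\phi(p)+\psi(y)\le k(p,y)$ for all $p,y$.

## B Proofs for the Multiplicative Error

Put
$$K_g(y)=W_g(y)-\min\{cy,(1-y)_+\}.$$
We have $0\le W_g(y)\le y$, and $W_g=0$ on $(0,1)$. Therefore $\Gamma$ is nondecreasing, while $\Lambda$ is continuous and strictly decreasing. It follows that $\Gamma(\gamma)<\Lambda(\gamma)$ for $\gamma<\gamma_c$, and $\Gamma(\gamma)>\Lambda(\gamma)$ for $\gamma>\gamma_c$.

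### B.1 Proof of Lemma 3.1

Distinguishing $t\le cy$ from $t>cy$ gives $W_g(y)\le g(y)-g(cy)$. For each level $v\in[0,1)$, the set $\{y:g(cy)\le v<g(y)\}$ lies in an interval $[x,x/c]$ with $x\ge1$. Integrating over $v$ bounds $\Gamma$, and $\Lambda$ is computed directly:
$$\Gamma(\gamma)\le\int_1^{1/c}y^{\gamma-2}dy=\frac{1-c^{1-\gamma}}{1-\gamma},\qquad \Lambda(\gamma)=\frac{(1+c)^{1-\gamma}-1}{\gamma(1-\gamma)} .\tag{1}$$
At $\gamma=1$, these read $\Gamma(1)\le\ln(1/c)$ and $\Lambda(1)=\ln(1+c)$.

If $c\ge c_0$, then $\Gamma(1)\le\Lambda(1)$, so $\gamma_c=1$. The inequality is strict when $c>c_0$.

If $c<c_0$, take $g=\mathbf 1_{[b,\infty)}$ with $b$ large. The choice $t=b$ gives $W_g=1$ on $[b,(b-1)/c]$. The integral of $1/y$ over this interval exceeds $\ln(1+c)$ for large $b$. By continuity, $\Gamma(\gamma)>\Lambda(\gamma)$ for some $\gamma<1$, so $\gamma_c<1$.

Next, Taylor's formula gives
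$$(1+c)^{1-c}-1\ge c(1-c)(1-c^2/2).$$
Also $c^{-c}\ge1+c(1-c)$, which gives $c(1-c^{1-c})\le c(1-c)(1-c^2)$. By (1), $\Gamma(c)<\Lambda(c)$, so $\gamma_c\ge c$.

Finally, $g=\mathbf 1_{[1,\infty)}$ and $t=1$ give
$$\Gamma(\gamma)\ge\int_1^{1/c}(1-cy)y^{-2}dy=1-c+c\ln c .$$
Since $\Lambda(\gamma)\le c/\gamma$, the upper bound on $\gamma_c$ follows. ∎

### B.2 Proof of Theorem 3.2

Note that $p\,\mathcal E(p,y)\le y$ for all $p,y$. For $s\ge s_\theta$, the threshold $cy$ satisfies
$$A(p,y)\ge cp\,\mathcal E(p,y)^s.\tag{2}$$
Indeed, if $p\ge cy$, the payoff is at least $cy$. If $p<cy$, the right side is at most $c^{s+2}\theta\le1$. Since $A\ge1$, this proves $r^*\ge1/\theta$.

Now fix $\gamma\in(\gamma_c,1)$. There are $g\in\mathcal G$ and $D\ge1$ with
$$\int_0^DK_g(y)y^{\gamma-2}dy>0.$$
We may take $g$ constant on $[D,\infty)$, since this does not change $K_g$ on $(0,D]$.

**Step 1: a scale-free rule.** Enumerate the positive rationals as $t_1=1,t_2,\dots$, and define
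$$k_n(y)=\min\Big\{K_g(y),\ \max_{j\le n}\ \inf_{p>0}\big[a_0(p,t_j)-cp\,\mathcal E(p,y)^n-g(p)+g(y)\big]\Big\}.$$
Each infimum is Borel in $y$, being $g(y)$ plus an infimum of continuous functions. Since $a_0(p,1)\ge g(p)$, the term $j=1$ is at least $-cy$. Thus $|k_n(y)|\le y$.

Let $y\neq1$ be a continuity point of $g$, and fix a rational $t\ne y$. Near $p=y$, the function $a_0(p,t)-g(p)$ is continuous and $p\,\mathcal E^n\le y$. Outside any neighbourhood of $y$, $p\,\mathcal E^n\to0$ uniformly. So, as $n\to\infty$, the infimum associated with $t$ has limit inferior at least
$$\min\{a_0(y,t)-cy,\ \ g(y)-g(t^-),\ \ g(y)+t-1\}.$$

- If $y<1$, this equals $-cy$ for $t=1$, and it tends to $y-1$ as $t\uparrow y$.
- If $y>1$ and $1\le t<y$, the third term is at least the second. The supremum over such rational $t$ is therefore $W_g(y)$.

Hence $k_n\to K_g$ almost everywhere. By dominated convergence, we can fix $n$ such that $k:=k_n\mathbf 1_{(0,D]}$ satisfies
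$$I:=\int_0^\infty k(u)u^{\gamma-2}du>0.$$
Let $\tau(y)$ be the first $t_j$ attaining the maximum in $k_n(y)$.

**Step 2: rescaling.** For $\mu>0$, use the threshold $\mu\tau(y/\mu)$ if $y\le\mu D$, and the threshold $cy$ otherwise. Take $\theta$ large enough that $s_\theta\ge n$. Then, for all $p,y\in[1,\theta]$,
$$A(p,y)-cp\,\mathcal E(p,y)^s\ \ge\ \mu g(p/\mu)-\mu g(y/\mu)+\mu k(y/\mu).$$
For $y\le\mu D$, this follows from the definition of $k$. For $y>\mu D$, the right side is nonpositive and (2) applies.

Under any $\pi\in\Pi(F)$, the two terms in $g$ cancel in expectation. Hence
$$\mathbb E_\pi[A]\ge c\,\mathbb E_\pi[P\mathcal E^s]+J(\mu),\qquad J(\mu):=\mu\int k(y/\mu)\,dF(y).$$
If $J(\mu)>0$, then (M) holds with $r=J(\mu)/M$.

**Step 3: choosing the scale.** We have $J(\mu)=0$ for $\mu<1/D$. Fubini's theorem and the substitution $u=y/\mu$ give
$$\int_{1/D}^\infty J(\mu)\mu^{-\gamma-1}d\mu=I\int y^{1-\gamma}dF(y)\ge IM\theta^{-\gamma}.$$
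The weight $\mu^{-\gamma-1}$ has total mass $D^\gamma/\gamma$. So some $\mu$ has $J(\mu)\ge\gamma D^{-\gamma}IM\theta^{-\gamma}$. The constant does not depend on $F$ or $\theta$. ∎

### B.3 Proof of Theorem 3.3

Fix $\gamma\in(0,1]$ with $\Gamma(\gamma)<\Lambda(\gamma)$. By B.1, we may take $\gamma=1$ when $c>c_0$. Let $F$ have density $\varepsilon y^{\gamma-2}$ on $[1,\theta]$. The normalising constant satisfies $\varepsilon\le2$. Moreover, $M=\Theta(\theta^\gamma)$ if $\gamma<1$, and $M=\Theta(\theta/L)$ if $\gamma=1$.

Let $\Phi$ satisfy (M) for some $s$. It suffices to find a coupling with $\mathbb E_\pi[A]=O(1)$. All constants below depend only on $c$ and $\gamma$.

**Step 1: potentials.** Since $\mathcal E^s\ge\mathbf 1_{\{p=y\}}$, duality gives bounded $\phi,\psi$ with
$$\phi(p)+\psi(y)\le A(p,y)-cp\mathbf 1_{\{p=y\}},\qquad \int w\,dF\ge-1,\quad\text{where }w:=\phi+\psi .$$
Shift them by opposite constants so that $\sup\psi=0$. Define
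$$h(p)=\inf_y\,[A(p,y)-\psi(y)],\qquad \mu=h(\theta)=\inf_y\,[\Phi(y)-\psi(y)].$$
Then $h$ is nondecreasing, $h\ge\max\{\phi,1\}$, and $1\le\mu\le\theta$.

We claim that $h=1$ on $[1,\mu)$. Let $p<\mu$, and take $y$ with $\psi(y)$ close to $0$. Then $\Phi(y)\ge\mu+\psi(y)>p$, so $h(p)\le1-\psi(y)$, which proves the claim.

Extend $h$ by $1$ on $(0,1)$ and by $\mu$ on $(\theta,\infty)$. Then $g(u):=(h(\mu u)-1)/\mu$ belongs to $\mathcal G$.

Fix $y$ and let $t=\Phi(y)$. The constraint at $p=y$, the definition of $h(\theta)$, and the definition of $h(p)$ for $p\uparrow t$ give, respectively,
$$w(y)\le a(y,t)-cy,\qquad w(y)\le h(y)+t-\mu,\qquad w(y)\le h(y)+1-h(t^-).\tag{3}$$
For $t=1$, the last inequality follows from $\psi\le0$. There are three cases.

- If $t>y$, then $w(y)\le1-cy$.
- If $t\le y<\mu$, then $w(y)\le1-(\mu-y)$.
- If $t\le y$ and $y\ge\mu$, then $w(y)\le1+\min\{t-cy,\,h(y)-h(t^-)\}$.

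In each case,
$$w(y)\le1+\mu K_g(y/\mu).\tag{4}$$

**Step 2: the rule follows almost all predictions.** Integrate (4) against $F$. The part of $\Lambda$ that is missing because $y\ge1$ is at most $\varepsilon c/\gamma$, so
$$-1\le1+\varepsilon\mu^\gamma\big(\Gamma(\gamma)-\Lambda(\gamma)\big)+\varepsilon c/\gamma .$$
Hence $\varepsilon\mu^\gamma=O(1)$. By (4) again,
$$\int w_+\,dF\le1+\varepsilon\mu^\gamma\Gamma(\gamma)=O(1).$$
Since $\int w\,dF\ge-1$, also $\int w_-\,dF=O(1)$.

Let $Z=\{y:\Phi(y)\notin(cy/2,\,y]\}$. On $Z$, the first inequality in (3) gives $w(y)\le1-cy/2$. Thus, for some constant $C_1$,
$$\int_Zy\,dF(y)\le C_1.\tag{5}$$

**Step 3: a bad coupling.** Put $Q=2/c$ and $C_2=\max\{2,\,C_1Q^2/\ln Q\}$. Define $x\ge1$ by $\varepsilon x^\gamma=C_2$. Then
$$\int_{[1,Q^2x]}y\,dF(y)\le\varepsilon(Q^2x)^\gamma/\gamma=O(1).\tag{6}$$
If $Q^2x\ge\theta$, then $M=O(1)$ and every coupling works, because $A\le P$.

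Otherwise, let $S=[x,\theta]\setminus Z$ and $\eta=F[x,Qx]$. By (5),
$$F[Qx,Q^2x]\ge\varepsilon(Q^2x)^{\gamma-1}\ln Q\ge C_1/x\ge F(Z\cap[x,\theta]).$$
Consequently $F(S\cap[x,Q^2x])\ge\eta$.

Let $q$ be the quantile function of the atomless measure $F|_S$, defined on $(0,F(S))$. Pair the prediction $q(u)$ with the price $q(u-\eta)$, taking arguments modulo $F(S)$. Outside $S$, set $P=Y$. This is a coupling in $\Pi(F)$.

An interval $[x',y]$ with $x\le x'\le y<Qx'$ has $F$-mass strictly below $\eta$. Therefore, for almost every $u>\eta$,
$$q(u-\eta)\le q(u)/Q<\Phi(q(u)),$$
and the payoff is $1$. All the other predictions lie in $Z\cup[1,Q^2x]$, and each earns at most its own value. By (5) and (6), $\mathbb E_\pi[A]=O(1)$. ∎

## C Proofs for the Additive Error

Put $B=2\beta$ and $d=B/(1+B)$, with $d=1$ for $B=\infty$. The marginals are equal, so the smoothness part of (A) is equivalent to
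$$\mathbb E_\pi[A+B(Y-P)_+]\ge cM\qquad\text{for all }\pi\in\Pi(F).\tag{7}$$
Throughout, $r=\rho/L$ and $\theta$ is large.

### C.1 The deterministic rule

The threshold $dy$ satisfies
$$A(p,y)+B(y-p)_+\ge dy.\tag{8}$$
Indeed, if $p\ge dy$, the payoff suffices. Otherwise, the second term is at least $dy$.

Let $\rho'=r(1+L)<1$. Let $y_0$ be the least number with $\mathbb E[P\mathbf 1_{\{P\le y_0\}}]\ge\rho'M$. We have
$$\mathbb E[P\mathbf 1_{\{P\le y_0\}}]=F[1,y_0]+\int_1^{y_0}F[b,y_0]\,db,$$
so some $b\in[1,y_0]$ satisfies $bF[b,y_0]\ge rM$.

Use the threshold $b$ for $y\le y_0$, and $dy$ for $y>y_0$. Under every coupling, $\Pr(Y\le y_0,\,P\ge b)\ge F[b,y_0]$. The rule is therefore $r$-robust.

If $dy_0F(\{y_0\})\le rM$, then (8) gives (7) with $c=d(1-\rho')-r$. Otherwise, we may choose $b=\max\{1,dy_0\}$. Then (8) also holds at $y=y_0$, which gives $c=d(1-\rho')$. In both cases, $\liminf c_{\rm det}\ge d(1-\rho)$.

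### C.2 The randomised rule

To *discount $y$ with mass $m$* means to give the threshold the density $B/t$ on $[ye^{-m/B},y]$. For $B=\infty$, it means an atom of mass $m$ at $y$. Direct integration shows that this part of the threshold law already ensures
$$A(p,y)+B(y-p)_+\ge y\,\kappa(m)\qquad\text{for all }p.\tag{9}$$

Fix $v>\kappa(1)$. Write $\lambda=\lambda(v)\in[v-\kappa(1),v]$ and $L'=\ln(L\theta)$. Define the increasing bijection $z=z_v:[1/L,\theta]\to[0,1]$ by
$$\lambda\int_0^{z(t)}\frac{dm}{v-\kappa(m)}=\frac{\ln(Lt)}{L'}.$$
Then $tz'(t)=(v-\kappa(z(t)))/(\lambda L')$, which is nonincreasing in $t$.

Given $y$, the rule $\mathsf R_v$ discounts $y$ with mass $z(y/L)$. It spreads the remaining mass over $[y/L,\theta]$ with density $z'$. Define
$$G(v)=\frac{\mathbb E[P\kappa(z_v(P))]}{M},\qquad H(v)=\frac{v-G(v)}{\lambda(v)}.$$
Both are continuous in $v$.

**Smoothness.** Since $\kappa$ is 1-Lipschitz, (9) gives (7) with
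$$c=G(v)-\frac{v\ln L}{\lambda L'}.$$

**Robustness.** We have $A(p,y)\ge\int_{y/L}^p tz'(t)\,dt$, with the integral signed. Its expectation depends only on the marginals, so
$$\mathbb E_\pi[A]\ge\mathbb E\int_{P/L}^Ptz'(t)\,dt\ge\frac{(1-1/L)H(v)}{L'}\,M .$$

**Choice of $v$.** Fix $\rho'\in(\rho,1)$ and $v_0>\kappa(1)$. For large $v$, we have $H(v)\ge1-\kappa(1)/v\ge\rho'$.

If $H(v_0)\le\rho'$, choose $v\ge v_0$ with $H(v)=\rho'$, and run $\mathsf R_v$. Then $G(v)=v-\rho'\lambda(v)\ge f(\rho')$.

If $H(v_0)>\rho'$, run $\mathsf R_{v_0}$ with probability $w=\rho'/H(v_0)$, and otherwise discount $y$ with mass $1$. Then
$$wG(v_0)+(1-w)\kappa(1)\ge\kappa(1)-\rho'\lambda(v_0)\ge f(\rho')-(v_0-\kappa(1)).$$

In both cases, the robustness is at least $(1-1/L)\rho'/L'$, which exceeds $\rho/L$ for large $\theta$. The error term in $c$ vanishes uniformly in $F$, because $v/\lambda(v)\le v_0/(v_0-\kappa(1))$.

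The function $f$ is finite and concave on $(0,1)$, hence continuous. Letting $v_0\downarrow\kappa(1)$ and $\rho'\downarrow\rho$ gives $\liminf c_{\rm rand}\ge f(\rho)$.

### C.3 The hard laws

Fix heights $0<h_1\le\dots\le h_N$ and lengths $\ell_j>0$ with $\sum_j\ell_j=1$. Put
$$\theta_0=1,\qquad \theta_j=\theta^{\ell_1+\dots+\ell_j},\qquad I_j=[L^2\theta_{j-1},\theta_j].$$
Let $F$ have density $Lh_j/p^2$ on $I_j$, and place its remaining mass, $1-O(1/L)$, at $1$. With $\bar h=\sum_jh_j\ell_j$,
$$\mathbb E[P\mathbf 1_{\{P\in I_j\}}]=L^2(h_j\ell_j+o(1)),\qquad M=L^2(\bar h+o(1)),\qquad rM=L(\rho\bar h+o(1)).$$

Any partial pairing of prices and predictions above $1$ can be *completed* to a coupling. Pair the unused predictions with the price $1$, pair the unused prices with the prediction $1$, and put the rest of the mass at $(1,1)$. If the unused prices have density at most $Lh/p^2$, the completion earns at most $Lh+1$. This is because a threshold $t$ meets a mass of at most $Lh/t$ of them.

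### C.4 Lower bound for deterministic rules

**Lemma C.1.** *Let $B<\infty$, and let $\nu(dy)=dy/y^2$ on $I=[\alpha,\omega]\subset[1,\theta]$. For every deterministic rule,*
$$\inf_\pi\int[A(p,y)+B(y-p)_+]\,d\pi\le2+d\ln(\omega/\alpha),$$
*where $\pi$ ranges over the couplings of $\nu$ with itself.*

*Proof.* By duality, it suffices to bound $\int(\psi-\chi_0)\,d\nu$ for bounded Borel functions satisfying
$$\psi(y)-\chi_0(p)\le A(p,y)+B(y-p)_+.$$
Let $\chi_*(y)=\inf_{p\in[y,\omega]}\chi_0(p)$, which is nondecreasing. Set $\chi=\chi_0-\chi_*\ge0$ and $u=\psi-\chi_*-1$. Then $\psi-\chi_0=1+u-\chi$.

The constraints with $p\ge y$, together with $A(p,y)\le\Phi(y)$, give $u(y)<\Phi(y)$. So, if $p\in I$ and $p\le\bar u(y):=\min\{u(y),y\}$, then $A(p,y)=1$. As $\chi_*$ is nondecreasing, it follows that
$$u(y)\le B(y-p)+\chi(p).\tag{10}$$

Let $\bar\chi(p)=\min\{\chi(p),p\}$. Then $u-\chi\le\bar u-\bar\chi$. This is clear where $u(y)\le y$. Elsewhere, (10) with $p=y$ gives $u(y)-\chi(y)\le0=\bar u(y)-\bar\chi(y)$.

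Write $x(p)=\bar\chi(p)/p\in[0,1]$. If $p\in I$ and $\bar u(y)\ge p$, then (10) and $p\le y$ give $p\le B(y-p)+\bar\chi(p)$. Equivalently, $y\ge p(1+B-x(p))/B$. Since $\nu([t,\infty))\le1/t$ for every $t>0$,
$$\int(\bar u-\bar\chi)\,d\nu\le\alpha\,\nu(I)+\int_I\Big(\frac{B}{1+B-x(p)}-x(p)\Big)\frac{dp}p .$$
The bracket is convex in $x$, equals $d$ at $x=0$, and equals $0$ at $x=1$. It is therefore at most $d$. Finally, $\nu(I)\le\alpha\,\nu(I)\le1$. ∎

Now take $N=2$, $h_1<\rho$, and $h_2=(1-h_1\ell_1)/\ell_2$, so that $\bar h=1$. Let $\Phi$ satisfy (A), and put $Z=\{y\in I_1:\Phi(y)\le y\}$.

Suppose that $F(Z)\ge F(I_2)$. Pair all prices in $I_2$ with predictions in $Z$, and complete. Since $F(I_2)\le h_2/(L\theta_1)$, the payoff is at most $h_2/L+Lh_1+1$. This is less than $rM$, a contradiction.

Hence $F(Z)<F(I_2)$, and $\int_Zy\,dF\le h_2/L$. Setting $P=Y$ outside $I_2$ therefore earns $O(1)$. On $I_2$, use Lemma C.1, or set $P=Y$ if $B=\infty$. Then (7) yields
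$$cM\le O(L)+d\,h_2\ell_2L^2 .$$
So $\limsup c_{\rm det}\le d(1-h_1\ell_1)$. Letting $h_1\uparrow\rho$ and $\ell_1\uparrow1$, and combining with C.1, proves Theorem 3.4. ∎

### C.5 Lower bound for randomised rules

Let a randomised rule satisfy (A) for a law from C.3. Let $m_j$ be the probability that its threshold is at most $y$, when $y$ is log-uniform on $I_j$.

**Robustness.** Split the price density into layers. The base layer is $Lh_1/p^2$ on all the intervals. For $1\le j<N$, layer $j$ is $L(h_{j+1}-h_j)/p^2$ on $I_{j+1}\cup\dots\cup I_N$. Its mass is $q_j\le h_N/(L\theta_j)$.

Pair layer $j$ with independent log-uniform predictions from $I_j$. This uses a prediction density $O(1/(L^2y^2))$, which is available. A threshold at most $y$ earns at most $\theta_jq_j=o(1)$ from this layer. Any other threshold earns at most $q_j+L(h_{j+1}-h_j)$. Completing the coupling, with only the base layer unused, gives
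$$\rho\bar h\le h_1+\sum_{j<N}(h_{j+1}-h_j)(1-m_j)+o(1).\tag{11}$$
For $N=1$, this rules out $\rho>1$.

**Smoothness.** We claim that
$$c\bar h\le\sum_jh_j\ell_j\,\kappa(m_j)+o(1).\tag{12}$$
For $B=\infty$, the coupling $P=Y$ proves this.

Let $B<\infty$ and $e_j=e^{-m_j/B}$. Let $U_j\in[e_j,1]$ satisfy $\Pr(U_j\ge u)=e_j/u$ on that interval. Then $\mathbb E[U_j]=e_j(1+m_j/B)$.

Whenever $y$ and $e_jy$ both lie in $I_j$, pair the prediction $y$ with the price $U_jy$. This uses a price density of at most $\mathbb E[U_j]\,Lh_j/p^2$, which is available. The unused predictions in $I_j$ form an interval of logarithmic length at most $1/B$. So the completion contributes $O(L)$ to the left side of (7).

For a paired prediction $y$, a threshold at most $y$ earns at most $1+e_jy$ in expectation, and any other threshold earns $1$. The expected penalty is $By(1-\mathbb E[U_j])$. Thus $I_j$ contributes at most
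$$1+\mathbb E[P\mathbf 1_{\{P\in I_j\}}]\big(e_jm_j+B-e_j(B+m_j)\big)=1+\mathbb E[P\mathbf 1_{\{P\in I_j\}}]\,\kappa(m_j).$$
This proves (12).

**Choice of the law.** Fix $v>\kappa(1)$. Let $h(m)=1/(v-\kappa(m))$ and $h_j=h(j/N)$. Set
$$\ell_j=\lambda_N\frac{h_{j+1}-h_j}{h_j\,\kappa'(j/N)}\quad(j<N),\qquad \ell_N=\frac{\lambda_Nh_N}{N},$$
where $\lambda_N$ makes the lengths sum to $1$. Since $h'=h^2\kappa'$, we have $\ell_j\sim\lambda_Nh_j/N$ uniformly in $j$ as $N\to\infty$. Hence $\lambda_N\to\lambda(v)$.

Add $\lambda_N$ times (11) to (12). The right side is separable and concave in the $m_j$. For $j<N$, its derivative in $m_j$ vanishes at $j/N$, and it is increasing in $m_N$. Its maximum is therefore at $m_j=j/N$, and letting $\theta\to\infty$ gives
$$\big(\limsup c_{\rm rand}+\lambda_N\rho\big)\bar h\le\sum_jh_j\ell_j\,\kappa(j/N)+\frac{\lambda_N}N\sum_jh_j .$$
As $N\to\infty$, $\bar h\to\lambda(v)\int_0^1h^2$. The right side tends to
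$$\lambda(v)\int_0^1(h^2\kappa+h)=v\,\lambda(v)\int_0^1h^2 .$$
Thus $\limsup c_{\rm rand}\le v-\rho\lambda(v)$ for every $v>\kappa(1)$. Together with C.2, this proves Theorem 4.1. ∎
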